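# Completing Mixed Skew-Symmetric Matrices in $O(n^{2.55})$ Operations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $A$ be a $V\times V$ skew-symmetric matrix, with zero diagonal, over a field $\mathbb F$. Let $H=(V,E)$ be a graph and let $X$ be its Tutte matrix, which has entries $x_e$ and $-x_e$ in the two positions of each edge $e$. The sum $Q=A+X$ is a *mixed skew-symmetric matrix*. An *evaluation* gives each $x_e$ a value in $\mathbb F$, and the *completion problem* asks for an evaluation whose rank equals $rank(Q)$. We write $n=|V|$. There may be as many as $\binom n2$ indeterminates.

Let $\mu$ be any number such that an $n\times\lceil\sqrt n\rceil$ matrix and a $\lceil\sqrt n\rceil\times n$ matrix over $\mathbb F$ can be multiplied in $O(n^\mu)$ operations. One may take $\mu<2.047$; see [16]. Our main result is the following.

**Theorem 1.1** *Over any field, a maximum rank evaluation of an $n\times n$ mixed skew-symmetric matrix can be found deterministically in $O(n^{\mu+1/2}\log^2n)=O(n^{2.55})$ operations. It is reached from the zero evaluation by $O(n\log n)$ perturbations, each adding $1$ to one indeterminate.*

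We count field operations and ordinary word operations, and make no claim about bit lengths over the rationals.

Perturbations cannot simply be made one at a time so as to raise the rank. The matrix

$$\begin{pmatrix}0&x_1&0&0\\-x_1&0&1&0\\0&-1&0&x_2\\0&0&-x_2&0\end{pmatrix}\tag{1}$$

has rank two at the zero evaluation, and both indeterminates must change before its rank becomes four.

A *mixed matrix* is a rectangular matrix of constants and distinct indeterminates. Geelen [7] completed mixed matrices by perturbations that enlarge the set of avoidable rows. Berdan [1] implemented this in $O(n^4)$ operations, and observed that a more global strategy would be needed to get below $O(n^2)$ perturbations. Harvey, Karger and Murota [11] obtained $O(n^3\log n)$, and Soma [19] used their method to reach the exponent $2.77$.

**Corollary 1.2** *A mixed matrix with $n$ rows and columns in total can be completed deterministically in $O(n^{2.55})$ operations.*

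The skew-symmetric problem contains non-bipartite matching and linear matroid parity. Geelen and Iwata [8] solved it in polynomial time; see also [19]. It also contains linear delta-matroid parity. The deterministic algorithm of Geelen, Iwata and Murota [9] for that problem takes $O(n^4)$ operations, or $O(n^{\omega+1})$, where $\omega$ is the exponent of matrix multiplication; see [15].

**Corollary 1.3** *Let $A$ be a $V\times V$ skew-symmetric matrix, let $Y\subseteq V$, and let $V$ be partitioned into pairs. Among sets $F$ with $A[F\triangle Y]$ non-singular, the minimum number of pairs that meet $F$ exactly once can be found deterministically in $O(n^{2.55})$ operations.*

The closest earlier work concerns matroids. Hamada and Iwata [10] recently gave a shortest augmenting path algorithm for linear matroid parity. Linear matroid intersection with $m$ elements and rank $r$ is solved in $O(mr^{3/2+\varepsilon}\log r)$ operations in [13], which improves on [6] by using recent bounds for rectangular matrix multiplication. These two problems have no constant skew-symmetric part, and a direct translation needs a separate element for each indeterminate. Theorem 1.1 allows an arbitrary $A$, and its bound does not depend on $|E|$.

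We do not reach the $O(n^\omega)$ operations of random substitution [17]. Nor do we treat the non-principal submatrices of Tutte matrices that are also considered in [1].

Several ingredients are borrowed:

- Phases of shortest augmentations come from Hopcroft and Karp [12] and Cunningham [3].
- The search in Section 4 is a linear-algebraic form of the double depth-first search of Micali and Vazirani [18].
- The labels act as dual variables, as in Gabow [4] and Iwata and Kobayashi [14].
- The change of basis in Section 5 is the transform of Gabow and Stallmann [5].

The main difficulty is that a pivot creates new non-zero entries, so a blossom that has been used may become useful again. Section 6 deals with this.

## 2 Shortest Perturbations

Fix an evaluation $\tilde Q$, and regard $X$ as the change to be made to it. Choose a maximal non-singular principal submatrix of $\tilde Q$. For each index outside it, add a new index joined to it by entries $\pm1$. The new indices form the set $S$ of *sources*. The bordered skew-symmetric matrix $W$ is non-singular, and $|S|=corank(\tilde Q)$.

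Put $G=W^{-1}$, extend $X$ by zeros, and define the matrix of power series

$$\Psi=(W+z^2X)^{-1}[S,S].\tag{2}$$

A principal submatrix of a non-singular matrix has the same corank as the complementary submatrix of the inverse. Hence $corank(\tilde Q+z^2X)=corank(\Psi)$. In particular $G[S,S]=0$, and $\tilde Q$ has maximum rank exactly when $\Psi=0$. Otherwise write $\Psi=z^{2\ell}\Phi+\cdots$ with $\Phi\ne0$. We call $\ell\ge1$ the *distance* of $\tilde Q$.

For $U\subseteq S$, let $p_U(x)$ be the Pfaffian of $W+X$ with $U$ deleted. Its monomials have the form $x^R=\prod_{e\in R}x_e$, where $R$ is a matching. Jacobi's identity for Pfaffians gives

$$\operatorname{Pf}\Psi[U]=\pm\,p_U(z^2x)/p_\emptyset(z^2x).\tag{3}$$

So if $|U|=2k$, every monomial of $p_U$ has at least $k\ell$ edges. Those with exactly $k\ell$ edges are the monomials of $\operatorname{Pf}\Phi[U]$. We call such a set $R$ a *$k$-augmentation* with *ends* $U$.

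**Lemma 2.1**

*i) If $rank(Q)-rank(\tilde Q)=2k>0$, then $\ell\le n/2k$.*

*ii) Let $P$ be an $f$-augmentation with ends $U$. Add $1$ to $x_e$ for each $e\in P$, and delete $U$ from the border. Then $W$ remains non-singular, the rank rises by $2f$, and the distance does not fall.*

*iii) Suppose that further such steps, all at distance $\ell$, raise the rank by another $2r$. Then $\tilde Q$ has an $(f+r)$-augmentation that contains $P$ and whose ends contain $U$.*

**Proof:** In i), $\Psi$ has rank $2k$, so some $p_U$ with $|U|=2k$ is non-zero. A matching has at most $n/2$ edges.

In ii), $x^P$ is the only monomial of $p_U$ supported in $P$. Thus $p_U(1_P)\neq0$, and the new $W$ is non-singular. For two further sources $s,s'$, every monomial of $p_{U\cup\{s,s'\}}(x+1_P)$ has at least $(f+1)\ell-f\ell$ edges. By (3) the new $\Psi$ is divisible by $z^{2\ell}$. This gives both the new corank and the bound on the distance.

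In iii), let $\xi$ be the total change and let $U'$ be the set of all deleted sources. Then $p_{U'}(\xi)\ne0$, and only $(f+r)\ell$ increments were made. They must fall on distinct edges, and these edges form a monomial of $p_{U'}$. ■

## 3 Labellings

Let $\bar V$ be a copy of $V$, and let $\Omega=G\oplus X$ on $S\cup V\cup\bar V$. Coordinates in $S\cup V$ are *numeric*, and those in $\bar V$ are *symbolic*. Each vertex $v$ gives a *line* $\{v,\bar v\}$.

Let $\Lambda$ be the skew-symmetric matrix with $\Lambda[v,\bar v]=y_vz$ and no other entries above the diagonal. For a set $C$ of lines, put

$$\Gamma_C=\Lambda+\Lambda\Omega\Lambda+\Lambda\Omega\Lambda\Omega\Lambda+\cdots,\tag{4}$$

with all matrices restricted to the coordinates of $C$. Expanding (2) shows that $\Omega[S,\cdot]\,\Gamma_V\,\Omega[\cdot,S]$ is $\Psi$ with each $x_{uv}$ replaced by $y_uy_vx_{uv}$. The indeterminates $y_v$ only record which lines are used. We view $\Omega$ as a bilinear form and $\Gamma_C$ as a tensor $\sum\Gamma_C[u,v]\,u\otimes v$, so both can be written in any basis.

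A *labelling at stage $h$* has disjoint sets of lines called *blossoms*. A blossom may be a single line, and lines in no blossom are *free*. The span of the coordinates of a blossom $B$ has a basis consisting of a *base* $b_B$ and some *exits*. Each basis vector is either a symbolic coordinate or an $\mathbb F$-combination of numeric coordinates.

The blossom has an integer *depth* $d(B)$ with $0\le d(B)<h$, and each exit $w$ has an integer label $\lambda(w)>d(B)$. Sources count as exits with label $0$. We put $\lambda(b_B)=2h-d(B)$, and $\lambda=h+\frac12$ on free coordinates. Bases and exits have even labels if they are numeric, and odd labels if they are symbolic. The following must hold, where $ord$ is the order in $z$.

$L_1$: If $u,v$ are not in the same blossom and $\Omega(u,v)\ne0$, then $\lambda(u)+\lambda(v)\ge2h$.

$L_2$: In each blossom $B$, $ord\,\Gamma_B[u,v]\ge\lambda(u)+\lambda(v)-2h$, strictly if $u$ and $v$ are both exits.

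$L_3$: Each base $b_B$ has a *parent*, that is, an exit $w$ with $\lambda(w)=d(B)$ and $\Omega(w,b_B)\neq0$.

At stage $0$ all lines are free.

Let $\Theta$ be obtained from $\Omega$ by keeping only the entries with $\lambda(u)+\lambda(v)=2h$ that do not lie inside a blossom. Let $\alpha_B$ be the combination of the exits $w$ of $B$ in which $w$ has, as its coefficient, the coefficient of $z^{\lambda(w)-d(B)}$ in $\Gamma_B[b_B,w]$. Put

$$\Delta=\sum_B(b_B\otimes\alpha_B-\alpha_B\otimes b_B),\qquad \Delta^*=\Delta+\Delta\Theta\Delta+\cdots.\tag{5}$$

Along a non-zero term of $\Delta^*$, the labels of the second indices of the factors $\Delta$ strictly increase. So $\Theta\Delta$ is nilpotent and the sum is finite.

**Lemma 3.1** *Let $C$ be a union of blossoms and free lines. Then $ord\,\Gamma_C[u,v]\ge\lambda(u)+\lambda(v)-2h$. If $u,v$ are not free, the coefficient at that order is $\Delta^*[u,v]$, formed from the blossoms in $C$. In particular $z^{2h}$ divides $\Psi$, with coefficient $\Theta[S,\cdot]\Delta^*\Theta[\cdot,S]$.*

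**Proof:** Let $\Gamma$ be the direct sum of the matrices $\Gamma_B$ and of $\Lambda$ on the free lines. Let $\Omega^\circ$ be $\Omega$ without the entries inside blossoms. Grouping the factors of (4) gives $\Gamma_C=\Gamma+\Gamma\Omega^\circ\Gamma+\cdots$.

Every entry of $\Gamma$ satisfies the stated bound. Add these bounds along a term and apply $L_1$. Equality requires every factor from $\Omega^\circ$ to lie in $\Theta$, which involves no free coordinate. It also requires every factor from $\Gamma_B$ to join the base and an exit. ■

**Lemma 3.2** *Let $U$ be a set of additional indices with $\Theta[U,U]=0$. For each blossom $B$ in a set $\mathcal B$, let $a_B$ be a combination of its exits, and form $\Delta^*$ from these vectors in place of the $\alpha_B$. Let $K$ be the matrix of $\Theta$ on $U\cup\{b_B,a_B:B\in\mathcal B\}$. Let $J$ have entries $1$ and $-1$ at $(b_B,a_B)$ and $(a_B,b_B)$. Then the part of $K+J$ outside $U$ has determinant $1$, and its Schur complement is $\Theta[U,\cdot]\Delta^*\Theta[\cdot,U]$. The Pfaffian of this complement is*

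$$\sum_{\mathcal B'\subseteq\mathcal B}\pm\operatorname{Pf}\Theta\big[U\cup\{b_B,a_B:B\in\mathcal B'\}\big].\tag{6}$$

**Proof:** Let $K_0$ be the part of $K$ outside $U$. There we have $K_0+J=(I-K_0J)J$, and $K_0J$ is nilpotent. Expanding the inverse gives the Schur complement. Expanding $\operatorname{Pf}(K+J)$ along the entries of $J$ gives (6). ■

A *route* in $B$ is a set $I$ of lines together with a set $R$ of edges such that the coefficient $a$ of $y^Ix^R$ in $\alpha_B$ is non-zero. We call $a$ its *exit vector*. It is a combination of exits with label $t=d(B)+|I|$.

The terms of (4) that contribute to $a$ cross each line of $I$ once. So $R$ is a matching on $I$ that covers every vertex, with at most two exceptions. One is the vertex of the base, if the base is symbolic. The other is a vertex $u$ that occurs when $t$ is odd, and then $a$ is a multiple of $\bar u$.

A *selection* consists of a set $U$ of sources and some blossoms, with a vector $a_B$ for each of these blossoms. Each $a_B$ is a combination of exits of $B$ with a common label, and a multiple of one exit if that label is odd. The *matrix* of the selection is the matrix $K$ above.

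The symbolic part of $K$ is, up to scaling, a Tutte matrix. If $K$ is non-singular, this part has a perfect matching, whose edges we call *links*. The selection is *realized* if each $a_B$ is the exit vector of a route.

**Lemma 3.3** *Given a labelling at stage $h\geq1$, and $|U|=2k>0$, the following are equivalent.*

*i) $\ell=h$, and $R$ is a $k$-augmentation with ends $U$.*

*ii) $R$ consists of the route edges and a set of links of a non-singular realized selection with sources $U$.*

**Proof:** Apply (6) with $a_B=\alpha_B$, and take the coefficient of $y^{V(R)}x^R$. The vector $\alpha_B$ has no constant term and involves only lines and edges inside $B$. The matrix $\Theta$ involves only edges between blossoms. Hence only the set $\mathcal B'$ of blossoms meeting $V(R)$ contributes, and each $\alpha_B$ is replaced by its coefficient at the part of the monomial inside $B$. The remaining edges must be links. ■

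## 4 Searching a Network

### 4.1 Paths and Signals

The form $\Theta$ splits into matrices $M_0,\dots,M_h$, which we call the *network*. For $t<h$, the *rows* of $M_t$ are the exits with label $t$, and its *columns* are the vectors with label $2h-t$. A column is either a base of depth $t$ or an exit, and an exit that is a column is called a *port*. The matrix $M_h$ is skew-symmetric, and its rows are the exits with label $h$. We call $t$ the *level* of the rows and columns of $M_t$.

Each exit is *owned* by its blossom, and a source owns itself. Fix an order on the owners, and list the rows in that order.

The *members* of the network are the sources, the blossoms and the ports. The column of a blossom is its base. A blossom or port has the level of its column, and a *parent* of it is a row on which that column is non-zero. There are two kinds of *bridge*:

- a non-zero entry of $M_h$, whose *ends* are the owners of its two rows;
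- a port with a non-zero column, whose ends are the port and its owner.

A *thread* is a sequence of members built as follows. At each *step*, we pair the column of the current member with a row on the same level, and move to the owner of that row.

Two threads that start at the ends of a bridge are *independent* if they share no member and, on each level, the rows and columns of their steps form a non-singular matrix. This matrix has order at most two. If both threads end at sources, we have a *path*. The rows and the port used by a path form a non-singular selection, since its Pfaffian is, up to sign, the product of these determinants and any entry of $M_h$ that is used.

Give each exit $w$ an indeterminate coefficient $c_w$, with $c_w=1$ for sources. The *signal* of a source is its unit vector. The signal of any other member $N$ with column $g$ and level $t$ is

$$\sigma(N)=\sum_wM_t[w,g]\,c_w\,\sigma(\text{owner of }w).\tag{7}$$

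**Lemma 4.1** *Consider a selection with sources $U$. Suppose that every bridge formed from exits occurring in its vectors has ends with linearly dependent signals. Then the matrix of the selection has corank at least $|U|$.*

**Proof:** Specialize the coefficients so that $\sum c_ww$, taken over the exits of $B$, equals $\theta a_B$, where $\theta$ is a new indeterminate. Set them to zero on blossoms outside the selection.

Every term of $\Theta[U,\cdot]\Delta^*\Theta[\cdot,U]$ climbs from a source through bases and rows, crosses exactly one bridge, and descends to a source. So this matrix is a combination of the products $\sigma(N)\wedge\sigma(N')$ over the ends $N,N'$ of the bridges, restricted to $U$. It is therefore zero. By Lemma 3.2, $K+\theta^{-1}J$ has corank $|U|$, and so $K$ has corank at least $|U|$. ■

### 4.2 Classes

The search keeps a partition into *classes* of the sources, the blossoms, and those ports that it has *opened*. Initially the classes are singletons, and sources always remain so. The level $lev(C)$ of any other class is the least level of a member. The rows of $C$ are the rows owned by its members. We maintain two properties.

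$C_1$: The columns of the members of level $lev(C)$ are non-zero multiples of one another. If the level is odd, there is only one such member.

$C_2$: The column of every other member vanishes outside the rows of $C$.

By (7), the signals in a class are all multiples of one vector. Following parents from any member stays in the class and reaches level $lev(C)$. One column of that level is the *representative*. It is chosen to be a base whenever the class contains a blossom.

We call the following procedure on the classes of the two ends of a bridge, when these classes are different. Its arguments always denote the current classes.

**Procedure** $\mathrm{Pair}(C,C')$. Name the classes so that $t=lev(C)\ge lev(C')$, and let $g,g'$ be their representatives. One *iteration* does the following.

1. Suppose $t>lev(C')$.

   a) If $g$ vanishes outside the rows of $C'$, merge $C$ and $C'$, and fail.

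   b) Otherwise choose the first row $w$ outside $C'$ on which $g$ is non-zero. Call Pair on the class of $w$ and $C'$.

2. Suppose $t=lev(C')$.

   a) If $t$ is even and column $g$ is $\kappa$ times column $g'$, merge $C$ and $C'$, and fail.

   b) Otherwise, if both columns vanish outside the rows of one class $C''$, merge all three classes, and fail.

   c) Otherwise choose rows $w,w'$ in different classes that form a non-singular matrix with $g,g'$. Take the later owner as early as possible, and then the earlier owner as early as possible. If $t=0$, succeed. If not, call Pair on the classes of $w$ and $w'$.

If the inner call succeeds, this call succeeds. If it fails, we begin another iteration.

The rows in 2c exist. The non-zero rows of the two columns lie in at least two classes, and they are not all proportional. For odd $t$, the latter holds because the entries are distinct indeterminates. So some two rows differ in both respects. Once the columns have been read, the required pair is found in one scan.

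Case 2b cannot occur on level $0$, so sources are never merged. Each merge preserves $C_1$ and $C_2$.

**Lemma 4.2** *At the start of an iteration, the stack of calls determines independent threads from the ends of the bridge to members of $C$ and $C'$ of levels $lev(C)$ and $lev(C')$. No class meets both threads. If the procedure succeeds, it gives a path.*

**Proof:** Suppose that an iteration on level $t$ chooses a row for the column of some class. All deeper iterations are on levels below $t$, while the rows of that class are on levels above $t$. So deeper calls never touch that class. The classes left behind in this way, together with the two current arguments, are therefore distinct and form two chains.

In each class, start at the end of the bridge or at the owner of the chosen row, and follow parents down to the level of the class. Call these steps *inner*. Then take the next *chosen* step, which is valid by $C_1$.

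Two chosen steps on one level were chosen together in 2c. The column of an inner step vanishes on the row used by the other thread, by $C_2$. So every level gives a non-singular matrix. ■

## 5 Shrinking Blossoms

At stage $h$ we examine every bridge, opening it first if it is a port. We call Pair whenever the ends lie in different classes. If a call succeeds, we go to Section 6. In this section we assume that none succeeds.

Each merge *retires* one or two representatives, and each of them yields a *new vector*. Case 1a retires $g$, and case 2b retires both $g$ and $g'$. In these cases the new vector is the retired column itself. Case 2a retires $g$, with the names chosen so that $g'$ is a base, and the new vector is $g-\kappa g'$. In every case, the column of a new vector vanishes outside the rows of the merged class.

For each class other than a source, let $D$ be the union of its blossoms. Its base is the representative and its depth is the level of the class. Its exits are its rows, its new vectors, and the unopened ports of its blossoms, all with their present labels. This is a triangular change of basis among vectors of equal label.

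Next, consider each free line with a coordinate $v$ such that $\Omega(w,v)\ne0$ for some exit $w$ of label $h$. It becomes a blossom of depth $h$, with base $v$ and parent $w$. Its other coordinate is an exit of label $h+1$.

**Lemma 5.1** *The result is a labelling at stage $h+1$.*

**Proof:** Property $L_3$ is clear. Lemma 3.1 gives the inequalities of $L_2$ for $D$ at stage $h$, and the change of basis preserves them. Passing to stage $h+1$ leaves the bound for a base and an exit unchanged, and makes the bound for two exits strict. A single line satisfies $L_2$ directly.

For $L_1$, we need label sums of at least $2h+2$. The label of each surviving base rises by two, which settles the pairs that include one.

Consider two exits with different owners, neither from a line that has just been added, with a non-zero entry between them. Their labels have an even sum, which is at least $2h$. Equality is impossible. Every bridge of $M_h$ lies inside a class, new vectors vanish outside their class, and unopened ports have zero columns.

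A coordinate that was free has non-zero entries only with exits of label at least $h$. If one of those labels is $h$, the coordinate now has label $h+2$. Otherwise both labels are at least $h+1$. Finally, all coordinates that were free now have labels at least $h+1$. ■

We store every basis vector ever used, the values of $\Omega$ between these vectors, and the parents. For each iteration we store its levels, its choices, and a pointer to its caller.

**Lemma 5.2** *Let $D$ be a blossom at stage $h$. Let $q$ be a non-zero linear function on the span of its exits of label $t$, and assume that $q$ is a coordinate function if $t$ is odd. In $O(h|D|)$ operations we can find a route in $D$, and its exit vector $a$ up to a scalar, with $q(a)\ne0$.*

**Proof:** This is immediate for a single line. Otherwise let $D$ have been formed at stage $h'$, and work in the network of that stage.

Extend $q$ by zero on the rest of the basis of $D$, and let $\beta$ be the coordinate function of $b_D$. By Lemma 3.1, $q(\alpha_D)$ is the value of $\Delta^*$ on $\beta$ and $q$. So we may apply (6) with $\beta$ and $q$ as two sources. We first find a non-singular selection on these sources that uses only blossoms inside $D$.

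Here $\beta$ is a row on level $d(D)$. On the columns of $D$ on that level it is proportional to their parents. Hence any thread in $D$ can be continued by parents and finished with $\beta$.

Suppose that $t\le h'$, or that $q$ is non-zero on an unopened port. Take an exit $w$ with $q(w)\neq0$, which in the second case is that port. Run one thread from the owner of $w$ to $\beta$, and pair $w$ with $q$. This selection is non-singular, since an unopened port has a zero column.

Otherwise $q$ is a row on level $\tau=2h'-t$. Consider the first merge inside $D$ that yields a new vector on which $q$ is non-zero. Take the threads of Lemma 4.2 for that iteration, so that $lev(C)=\tau$. Since $q$ vanishes on all earlier new vectors, it respects the proportions in $C_1$ and the zeros in $C_2$ at that moment, as a row lying outside every class. There are two cases.

*Case I:* $lev(C')<\tau$. Then $q$ is non-zero on the last column of the thread in $C$, and we finish that thread with $q$. Continue the other thread to $\beta$. If it has a step on level $\tau$, that step is inner, so $q$ vanishes on its column.

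*Case II:* $lev(C')=\tau$. Some row of $D$, or $\beta$, forms a non-singular matrix with $q$ on the last columns of the two threads. In case 2a, any row that is non-zero on them will do. In case 2b with $\tau$ even, the columns are independent and $q$ is not zero on both. With $\tau$ odd, $q$ is zero on one of them, and we take a parent of that one. Continue from the chosen row to $\beta$.

We now realize the selection, one blossom at a time. For a numeric exit, the Pfaffian on its level is a non-zero linear function of that exit. For a symbolic exit we use its coordinate function. By induction we obtain a route whose exit vector keeps the selection non-singular. As in Lemma 3.3, these routes and the links form a route in $D$ with $q(a)\neq0$.

Regarding the Pfaffian as a function of $q$ identifies $a$. Up to a scalar, it is either one of the exit vectors just found, or a combination of the two columns used on level $\tau$.

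Apart from recursion, the work in $D$ is $O(|D|)$, together with the evaluation of $\Omega$ between an exit vector already found and the exits of another blossom. The recursion has depth at most $h$, and the blossoms at any one depth are disjoint. The exit vector of a route with $j$ lines is a combination of $O(j)$ stored vectors, because each stage adds at most two bases, of a new depth between $d(D)$ and $t$. So the evaluations can be charged to pairs consisting of a line of the final route and a line of $D$. Each pair is charged only where its two lines first lie in a common blossom. Since a route has at most $2h$ lines, the total is $O(h|D|)$. ■

## 6 Many Paths at Once

Now suppose that a call succeeds at stage $h$. Lemmas 5.2 and 3.3 show that $\ell=h$.

We start again with singleton classes, and make one pass through the ports and the rows of $M_h$. For each row we scan its entries once. We call Pair on each bridge whose ends are in different classes. After each success we take three steps.

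1. **Realize the path.** If the bridge is a port, use Lemma 5.2 to replace it by an exit vector that keeps the selection non-singular. Open that vector as an additional port of the same owner, and call Pair on it. This call must succeed, since a failure would contradict Lemma 4.1. Now replace the rows used by the path by exit vectors of routes, as in Lemma 5.2, and choose links.

2. **Pivot.** Suppose that a blossom $B$ on the path has an exit vector $a$ with even label $t<h$. Add to $M_t$ a column $\delta$ that has value $1$ on $a$ and vanishes on the rows of all other owners. Do this for every such blossom.

   On even levels, take the Schur complement with respect to the vectors of the path. On odd levels, just delete these vectors.

   Each such blossom $B$ is now *renewed*. It keeps its class and its place in the order, and it has base $\delta$, depth $t$, and those of its exits with label greater than $t$. The other blossoms on the path and the two sources are removed, together with their exits.

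3. **Clean.** In increasing order of level, remove every blossom whose column is zero on the remaining rows, together with its exits. Remove opened ports with zero columns as well. These members are *dead*.

Routes for a renewed blossom are always taken in the original blossom. Thus a blossom may be used several times, with increasing labels, and each new route replaces the previous one. The parent of a member is now always the first row on which its column is non-zero.

For a class $C$ met by the path, let $t_C$ be the level of the row by which a thread enters it. Put $t_C=\infty$ if $C$ contains an end of the bridge.

**Lemma 6.1** *The three steps preserve $C_1$ and $C_2$. In a class $C$ met by the path, every member of level below $t_C$ is removed, and so is every row of level at most $t_C$. At the end of the pass, the ends of every remaining bridge lie in one class.*

**Proof:** A pivot on a row outside a class does not change the columns described in $C_2$, and it preserves the proportions in $C_1$. This settles the classes not met by the path, and the levels above $t_C$ in the others.

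Count each new column $\delta$ as a column of its class. It satisfies $C_2$ before the pivot. On level $lev(C)$, all columns of $C$ are multiples of a pivot column, so they become zero or are deleted.

Between $lev(C)$ and $t_C$, pivot first on the inner step of $C$, if there is one. The columns of $C$ remain supported on rows of $C$, and the step of the other thread does not change them. By induction on the level, all these members die. Every row of level at most $t_C$ is either owned by such a member or discarded in step 2.

On level $t_C$, exactly one pivot row $a$ belongs to $C$. If $t_C$ is even, then outside $C$ a column $\nu$ of $C$ becomes $\nu[a]$ times a fixed vector, which gives $C_1$. If $t_C$ is odd, the whole class dies.

Once a port has been examined, it is zero, or removed, or in the class of its owner. Once a row of $M_h$ has been examined, it is removed or it vanishes outside its own class. A later pivot can change such a row only if its class contains an end of the bridge, and then the whole class is removed. ■

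**Lemma 6.2** *The first non-zero position of a surviving column never moves earlier.*

**Proof:** Deletions are harmless, so consider an even level. An inner step changes only rows of its own class, and these are removed by Lemma 6.1. So we need only consider chosen steps.

Let $\nu$ be a column, and let $w$ be a surviving row that comes before the first non-zero entry of $\nu$. If $\nu[a]\neq0$ for a pivot row $a$, then the owner of $w$ comes before the owner of $a$. By Lemma 6.1, $w$ is not in the class of a pivot row. In case 1b it is not in $C'$ either.

In case 1b, the new entry is $-\nu[a]g[w]/g[a]$. If $\nu[a]\ne0$, then $g[w]=0$ by the choice of the row.

In case 2c, let the pivot rows be $a$ and $a'$, with $a$ having the earlier owner. Write $[u,v]$ for the minor of rows $u,v$ on the columns $g,g'$. The new entry is a combination of $\nu[a]\,[w,a']$ and $\nu[a']\,[w,a]$.

If $\nu[a']\ne0$, then $[w,a]=0$, since otherwise the later owner could have been chosen earlier. If $\nu[a]\neq0$, then $[w,a']=0$, since otherwise the earlier owner could have been chosen earlier. So the new entry is zero. ■

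The next result shows that one pass does a constant fraction of the work at distance $h$.

**Theorem 6.3** *Suppose that the pass finds $f$ paths. Let $P$ consist of all their links and the edges of the last route in each blossom used. Then $P$ is an $f$-augmentation. If an $(f+r)$-augmentation contains $P$, and its ends contain the ends of $P$, then $r\le2f$.*

**Proof:** A base is used once, and a blossom is not renewed after a symbolic exit. So each symbolic base or exit vector that is used has exactly one link, and $P$ is a matching.

Let $R$ be any matching that contains $P$, and set $x=1_R$ in the networks. Each symbolic pivot vector then has its link as its only non-zero entry. The deletions on odd levels are therefore Schur complements too.

A column $\delta$ vanishes on all earlier pivot rows, so we may regard it as present from the start. All the networks are then Schur complements of a single form that extends $\Theta$. This form is non-singular on the list $\Pi$ of all pivot vectors. A blossom used $j$ times contributes

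$$b_B,\ a^1,\ \delta^1,\ a^2,\ \dots,\ \delta^{j-1},\ a^j\tag{8}$$

to $\Pi$. Since $\delta^i$ has a non-zero entry only with $a^i$, adding or removing a pair $(a^i,\delta^i)$ does not change the corank. Removing all these pairs leaves a non-singular realized selection. By Lemma 3.3, $P$ is an $f$-augmentation.

Now let $R$ be the larger augmentation, and take its selection from Lemma 3.3. In each blossom used by $P$, the route of $R$ contains the last route of $P$. If the two routes have the same lines, they are equal. Otherwise the route of $R$ has a larger label.

The second case cannot occur when the last exit of $P$ is symbolic. That exit is covered by a link, so it would also be the exit of the longer route, and its label is fixed.

At most $2f$ blossoms have a last label of $h$ or more. In these, replace the exit vector of $R$ by that of $P$. The matrix of the selection now has corank at most $4f$. Every other blossom with a longer route was renewed after its last use. Add the pair $(a^j,\delta^j)$ for each of them, and add all the earlier pairs from (8).

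The resulting list contains $\Pi$. Its Schur complement with respect to $\Pi$ has corank at most $4f$. This complement is the matrix of a selection with $2r$ sources in the final network, with the dead members put back.

A dead column vanishes on all rows that were present when it died, and later pivots do not change it. By induction on the level, dead members have signal zero. The other members of a class have dependent signals. By Lemma 6.1, every bridge therefore has ends with dependent signals. Lemma 4.1 gives corank at least $2r$, and so $2r\le4f$. ■

## 7 An $O(n^{2.55})$ Algorithm

Begin with the zero evaluation. Square matrices of order $n$ can be multiplied in $O(n^{\mu+1/2})$ operations. So $W$ and $G$ can be found within that bound; see [2].

A *phase* runs the stages $h=0,1,\dots$ until a call succeeds. It then makes the pass of Section 6, applies Lemma 2.1 ii) to $P$, and updates $G$. If no call succeeds at any stage $h\le n/2$, then $\Psi=0$ by Lemmas 3.1 and 2.1, and we stop.

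**Lemma 7.1** *A phase at distance $h$ that finds $f$ paths takes*

$$O\big(s(n^2+fhn)+(1+fh/\sqrt n)\,n^\mu\big)$$

*operations, where $s=\lceil\sqrt n/h\rceil$. The final phase, which finds no path, takes $O(n^2)$ operations.*

**Proof:** We consider the three parts of a phase in turn.

*The stages.* There are $O(n)$ stages, each with $O(n)$ overhead. Identify a retired port with its new vector. Labels of exits never change, so each pair of exits is scanned for bridges at only one stage. Each exit is compared with the free lines at only one stage.

A call on a port that ends in its first iteration reads only the level that has just been scanned. Any other call on a bridge merges classes that contain blossoms, or succeeds. If it makes $j$ such merges, it takes $O(j)$ iterations, plus $O(h)$ if it succeeds. There are fewer than $n$ such merges over all stages, and an iteration costs $O(n)$.

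Case 2a creates $O(n)$ vectors in total. Indeed, a base is retired once. A port is retired by 2a only when its level is at most the depth of its owner, and at all later stages its level exceeds that depth. Each of these vectors costs $O(n)$ to store. So the stages take $O(n^2)$ operations.

*The pass.* The scans and the failed calls read $O(n^2)$ entries, and each success reads $O(hn)$ more. Forming the row or column of an exit vector reads the entries of exits that are then discarded. This costs $O(n^2)$ reads in all.

By Lemma 6.2, cleaning can keep a pointer in each column that only moves forward. This takes $O(n)$ reads per column and $O(n)$ per path, and a path creates $O(h)$ columns. The blossoms on a path are disjoint, so its routes cost $O(hn)$ operations.

A path changes each $M_t$ by a matrix of rank at most two. We keep these changes in factored form, so that an entry is read in $O(s)$ operations. After every $s$ paths we apply them on all levels at once, by one product of an $O(n)\times2s$ matrix with a $2s\times O(n)$ matrix. This costs $O(n^\mu)$, and it happens at most $fh/\sqrt n$ times.

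*The update.* Let $U$ be the ends of $P$, and let $Z=V(P)\cup U$. Let $N$ be the direct sum of the inverse of $X(1_P)[V(P)]$ and a zero matrix on $U$. By the Woodbury formula, the new inverse is

$$G-G[\cdot,Z]\,(G[Z,Z]+N)^{-1}\,G[Z,\cdot],\tag{9}$$

with $U$ deleted. Since $|Z|=O(fh)$ and $|Z|\le2n$, the inversion and the products take $O((1+fh/\sqrt n)\,n^\mu)$ operations. ■

**Proof of Theorem 1.1:** By Lemma 2.1 i), the $k$th path from the end is found at distance at most $n/2k$. So the sum of $fh$ over all phases is $O(n\log n)$. This sum is the number of perturbations. The same bound shows that fewer than $\sqrt n$ paths are found at distances above $\sqrt n$.

Distances never fall. Suppose that a phase finds $f$ paths, and that later phases at the same distance find $r$ more. Lemma 2.1 iii) and Theorem 6.3 give $r\le\frac23(f+r)$. So each distance has $O(\log n)$ phases, and there are $O(\sqrt n\log n)$ phases in total.

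Now add up the bounds of Lemma 7.1. The terms $sn^2$ give $O(n^{5/2}\log^2n)$. The terms $sfhn\le(\sqrt n+h)fn$ give $O(n^{5/2})$. The remaining terms give $O(n^{\mu+1/2}\log n)$. ■

**Proof of Corollary 1.2:** For a mixed matrix $Q$, apply Theorem 1.1 to $\begin{pmatrix}0&Q\\-Q^T&0\end{pmatrix}$. Under every evaluation, its rank is twice that of $Q$. ■

**Proof of Corollary 1.3:** For each $y\in Y$, rename the index $y$ of $A$ as $y'$, and add a new index $y$ joined only to $y'$ by entries $\pm1$. Call the result $A'$, and let $Y'$ be the set of renamed indices. Then $A'[F\cup Y']$ is non-singular exactly when $A[F\triangle Y]$ is. Let $X$ be the Tutte matrix of the pairs. We show that the required minimum is $corank(A'+X)$.

A principal submatrix of $A'+X$ is non-singular exactly when its index set splits into some pairs and a set $I$ with $A'[I]$ non-singular. Given $F$, take $I=F\cup Y'$ and all the pairs that miss $F$. This leaves out one index for each pair that meets $F$ once, so the corank is at most the minimum.

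Conversely, the rows $Y'$ are independent, as $F=Y$ shows. Extend them to a row basis. The principal submatrix on that basis is non-singular, and its splitting has $I=F\cup Y'$ for some $F$. Every pair that meets this $F$ exactly once has an index outside the basis. ■
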